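# A direct convergence proof for a three-term conjugate gradient-type algorithm for monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Sabi'u and Shah for their two three-term conjugate gradient (CG) projection methods. The proof needs no bound on the search directions. It rests on one scalar inequality and on the fact that a positive sequence tending to zero decreases infinitely often. The mapping is assumed to be continuous and monotone on $R^n$ and to have a zero, so the Lipschitz assumption of the original theorem is removed. When that assumption is restored, the same inequality shows that the fourth powers of the residual norms are summable.

**Mathematics Subject Classification.** 90C30, 65H10.

**Keywords.** Monotone equations, three-term conjugate gradient method, projection method, global convergence.

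## 1. Introduction

Consider the system

$$F(x)=0, \tag{1.1}$$

in which $F:R^n\to R^n$ is continuous and monotone and has at least one zero. Solodov and Svaiter [15] solved such systems by searching along a direction $d_k$ for a hyperplane that separates the iterate $x_k$ from the solutions, and then projecting $x_k$ onto it. Cheng [2], Li and Li [10] and many others combined this technique with CG directions, which require no matrix storage.

Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. Sabi'u and Shah [14] took the three-term direction of Narushima *et al.* [11] and derived two CG parameters from the Dai–Liao condition [3],

$$d_k^Ty_{k-1}=-t_kF_k^Ts_{k-1}.$$

For $t_k$ they used the two values of Babaie-Kafaki and Ghanbari [1],

$$t_k^1=\frac{\|y_{k-1}\|}{\|s_{k-1}\|},\qquad t_k^2=\frac{y_{k-1}^Ts_{k-1}}{\|s_{k-1}\|^2}+\frac{\|y_{k-1}\|}{\|s_{k-1}\|}. \tag{1.2}$$

Their main result [14, Thm. 3.4] is that, if $F$ is also Lipschitz continuous, both methods satisfy

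$$\liminf_{k\to\infty}\|F_k\|=0. \tag{1.3}$$

The proof in [14] supposes that $\|F_k\|$ stays away from zero. Under this hypothesis it bounds $\{d_k\}$ by Lipschitz estimates and a geometric series, and shows that the step sizes vanish. It then passes to the limit along two nested subsequences to reach a contradiction.

The shortest related analyses known to us also depend on a bound for the directions. Jin *et al.* [7], working within the unified framework of Ou and Li [12], assume that $\|d_k\|\le c\|F_k\|$. Kimiaei *et al.* [8] enforce such a bound by rescaling. Hamiss *et al.* [6, Lems. 7–9] prove one for a Perry-type direction, together with a lower bound on the step size for Lipschitz mappings. A step size bound of that kind can replace the subsequences in [14]. It leaves the task of bounding the directions, for which the method of [14] has no built-in safeguard. Convergence without Lipschitz continuity is known for other directions, see [4, 7].

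The aim of this paper is to remove that task. Put $u_k=\|F_k\|^2/\|d_k\|$. The standard projection and line search estimates give $u_k\to0$ and $y_k\to0$, however large the directions may be. The triangle inequality for $d_k$ can be written, with a constant $C$, as

$$\|F_k\|\le u_k+C\|y_{k-1}\|\frac{u_k}{u_{k-1}}.$$

Hence $F_k\to0$ along the infinitely many indices with $u_k\le u_{k-1}$, and this is (1.3).

The ingredients have classical sources. The projection estimate is due to Solodov and Svaiter [15], and the line search estimate is a rearrangement of the usual step size bound, as in [6, Lem. 7]. Both are proved below. In minimization, $u_k$ corresponds to the quantity in Zoutendijk's condition [16]. Powell [13] observed that small steps pull a Polak–Ribière direction back toward steepest descent, and expressed this by a recursion closely related to the one above. Gilbert and Nocedal [5] developed that idea further. Our contribution is to read the recursion as a bound on the residual and to use it only where $u_k$ decreases. We have not seen this argument in earlier work.

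Section 2 recalls the algorithm, and Section 3 proves its convergence. Section 4 adds a residual estimate for Lipschitz mappings, which the convergence proof does not need. Section 5 concludes.

## 2. Three-term conjugate gradient-type algorithm

The free vector $p_k$ of the three-term direction is taken in [14] to be $F_k$. The direction then reads

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kP_kd_{k-1}\quad(k\ge1), \tag{2.1}$$

where $P_k=I-F_kF_k^T/\|F_k\|^2$ is the orthogonal projector onto $F_k^\perp$. Consequently

$$F_k^Td_k=-\|F_k\|^2,\qquad\text{and so}\qquad \|F_k\|\le\|d_k\|. \tag{2.2}$$

The two parameters $\beta_k^1$ and $\beta_k^2$ of [14] are obtained by putting $t_k=t_k^1$ and $t_k=t_k^2$ in

$$\beta_k=\frac{F_k^T(y_{k-1}-t_ks_{k-1})}{\|F_{k-1}\|^2+\xi_kQ_k},\qquad Q_k=\frac{F_{k-1}^TF_k}{\|F_k\|^2}F_k^Td_{k-1}. \tag{2.3}$$

Here $\xi_0\in(0,1)$ is fixed and, following Kobayashi *et al.* [9], for $k\ge1$,

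$$\xi_k=\begin{cases}\min\left\{1,\,-(1-\xi_0)\|F_{k-1}\|^2/Q_k\right\},&\text{if } Q_k<0,\\ 1,&\text{otherwise.}\end{cases}$$

In both cases $\xi_kQ_k\ge-(1-\xi_0)\|F_{k-1}\|^2$, so the denominator of $\beta_k$ is at least $\xi_0\|F_{k-1}\|^2$. Both values in (1.2) satisfy $|t_k|\|s_{k-1}\|\le2\|y_{k-1}\|$. Therefore

$$|\beta_k|\le C\,\frac{\|F_k\|\|y_{k-1}\|}{\|F_{k-1}\|^2},\qquad C=\frac3{\xi_0}. \tag{2.4}$$

Our assumptions are the following.

(i) $F$ is continuous, and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in R^n$.

(ii) The system (1.1) has a solution.

**Algorithm 2.1** (Sabi'u and Shah [14]).

**Step 0.** Take $x_0\in R^n$, $\gamma,\xi_0\in(0,1)$, $\tau,\delta>0$ and $\epsilon\ge0$. Put $k=0$.

**Step 1.** Terminate if $\|F_k\|\le\epsilon$.

**Step 2.** Form $d_k$ from (2.1) and (2.3), with either value in (1.2).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\tau,\tau\gamma,\tau\gamma^2,\dots\}$ for which

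$$-F(x_k+\alpha d_k)^Td_k\ge\delta\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2. \tag{2.5}$$

**Step 4.** Put $w_k=x_k+\alpha_kd_k$, and terminate if $F(w_k)=0$.

**Step 5.** Put

$$x_{k+1}=x_k-\sigma_k\nu_k,\qquad \nu_k=\frac{F(w_k)}{\|F(w_k)\|},\qquad \sigma_k=\nu_k^T(x_k-w_k). \tag{2.6}$$

**Step 6.** Increase $k$ by one and return to Step 1.

The algorithm is well defined. As $\alpha\to0$, the left side of (2.5) tends to $\|F_k\|^2>0$ and the right side tends to zero, so Step 3 is finite. Write $\ell_k=\alpha_k\|d_k\|$. Multiplying (2.5) at $\alpha=\alpha_k$ by $\alpha_k/\|F(w_k)\|$ gives $\sigma_k\ge\delta\ell_k^2$, so that

$$\|s_k\|=\sigma_k\ge\delta\ell_k^2>0. \tag{2.7}$$

Thus (1.2) is defined at the next iteration.

**Remark 2.2.** These conventions do not narrow the theorem of [14]. Assumption (ii) is made in [14, Lem. 3.2], and a nonzero constant mapping shows that it is needed. The parameter range is printed there as $\tau,\delta\ge0$, but positivity is used in [14, (3.4)] and cannot be dropped. If $\tau=0$, then $x_1=x_0$. The same happens for $\delta=0$, $\tau=1$, $x_0\ne0$ and $F(x)=x+Jx$, where $J$ is the rotation of $R^2$ through a right angle, because $F(w_0)=-JF_0$ is orthogonal to $d_0$.

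## 3. Convergence analysis

Throughout this section, (i) and (ii) hold and Algorithm 2.1 generates an infinite sequence $\{x_k\}$. Recall that

$$u_k=\frac{\|F_k\|^2}{\|d_k\|}>0 .$$

The two lemmas are the standard estimates for the projection and the line search. Neither uses the formula for $\beta_k$.

**Lemma 3.1** (cf. [15]). *For every solution $x^\ast$, the sequence $\{\|x_k-x^\ast\|\}$ is non-increasing. Moreover, $s_k\to0$ and $\ell_k\to0$.*

*Proof.* Monotonicity gives $\nu_k^T(w_k-x^\ast)\ge0$, that is, $\nu_k^T(x_k-x^\ast)\ge\sigma_k$. By (2.6),

$$\|x_{k+1}-x^\ast\|^2=\|x_k-x^\ast\|^2-2\sigma_k\nu_k^T(x_k-x^\ast)+\sigma_k^2\le\|x_k-x^\ast\|^2-\sigma_k^2. \tag{3.1}$$

Hence $\sum_k\sigma_k^2<\infty$, and both limits follow from (2.7). □

**Lemma 3.2.** *We have $y_k\to0$ and $u_k\to0$.*

*Proof.* Let $z_k=x_k+\gamma^{-1}\alpha_kd_k$, so that $\|z_k-x_k\|=\ell_k/\gamma\to0$. By Lemma 3.1, all the points $x_k$ and $z_k$ lie in one closed ball, on which $F$ is bounded and uniformly continuous. Thus $y_k\to0$ and $F(z_k)-F_k\to0$.

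If $\alpha_k=\tau$, then (2.2) gives $u_k\le\|d_k\|=\ell_k/\tau$. Otherwise $\alpha_k/\gamma$ violates (2.5), and

$$u_k=\frac{(F(z_k)-F_k)^Td_k-F(z_k)^Td_k}{\|d_k\|}\le\|F(z_k)-F_k\|+\frac{\delta}{\gamma}\,\ell_k\|F(z_k)\|. \tag{3.2}$$

Both upper bounds tend to zero. □

**Theorem 3.3.** *Under (i) and (ii), every infinite sequence generated by Algorithm 2.1, with either CG parameter, satisfies*

$$\liminf_{k\to\infty}\|F_k\|=0.$$

*Proof.* For $k\ge1$, (2.1) and (2.4) give

$$\|d_k\|\le\|F_k\|+|\beta_k|\|d_{k-1}\|\le\|F_k\|\left(1+C\frac{\|y_{k-1}\|}{u_{k-1}}\right).$$

Multiplying by $\|F_k\|/\|d_k\|$, we obtain

$$\|F_k\|\le u_k+C\|y_{k-1}\|\frac{u_k}{u_{k-1}}. \tag{3.3}$$

The positive sequence $\{u_k\}$ tends to zero, so $u_k\le u_{k-1}$ for infinitely many $k$. Along these indices, $\|F_k\|\le u_k+C\|y_{k-1}\|\to0$ by Lemma 3.2. □

This proves [14, Thm. 3.4] without the Lipschitz assumption. It also shows that the algorithm terminates whenever $\epsilon>0$. Convergence of the whole sequence, which is stated in [14, Lem. 3.2], now follows in the usual way.

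**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, $\{x_k\}$ converges to a solution of (1.1), and $F_k\to0$.*

*Proof.* By Theorem 3.3 and continuity, the bounded sequence $\{x_k\}$ has an accumulation point $\hat x$ with $F(\hat x)=0$. The sequence $\{\|x_k-\hat x\|\}$ is non-increasing by Lemma 3.1 and has a subsequence tending to zero. Hence $x_k\to\hat x$, and $F_k\to0$ by continuity. □

**Remarks**

(1) The CG parameter enters only through (2.4), and the value of $C$ is irrelevant. The proof therefore covers the direction (2.1) with any parameter obeying such a bound. An example is the Polak–Ribière–Polyak parameter $F_k^Ty_{k-1}/\|F_{k-1}\|^2$.

(2) The Lipschitz estimates (3.10)–(3.13) of [14] are replaced by the single bound (2.4). The hypothesis $\inf_k\|F_k\|>0$, the boundedness lemma [14, Lem. 3.3], the limit $\alpha_k\to0$ and the accumulation points of iterates and directions have no counterpart in the proof of Theorem 3.3. The recursion for $d_k$ is used for one step and is never iterated.

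## 4. Residual estimate

Under the full assumptions of [14], inequality (3.3) also gives a rate.

**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.3, let $F$ be Lipschitz continuous with constant $m>0$. Then*

$$\sum_{k=0}^\infty\|F_k\|^4<\infty,\qquad\text{and hence}\qquad \min_{0\le k\le N}\|F_k\|=o(N^{-1/4}).$$

*Proof.* Let $\kappa=\sup_k\|F(z_k)\|$, which is finite. The two bounds in the proof of Lemma 3.2 give

$$u_k\le K\ell_k,\qquad K=\max\left\{\frac1\tau,\frac{m+\delta\kappa}{\gamma}\right\}.$$

By (2.7), monotonicity and (2.2),

$$\|s_k\|\|F(w_k)\|=F(w_k)^T(x_k-w_k)\le F_k^T(x_k-w_k)=\ell_ku_k. \tag{4.1}$$

Suppose first that $\|F(w_k)\|\ge m\ell_k$. Then (4.1) gives $\|y_k\|\le m\|s_k\|\le u_k$, and (3.3) at the index $k+1$ yields

$$\|F_{k+1}\|\le(1+C)u_{k+1}\le(1+C)K\ell_{k+1}.$$

Suppose next that $\|F(w_k)\|<m\ell_k$. The vector $x_{k+1}-w_k=(I-\nu_k\nu_k^T)(x_k-w_k)$ has norm at most $\ell_k$, so

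$$\|F_{k+1}\|\le\|F(w_k)\|+m\ell_k\le2m\ell_k.$$

By (2.7) and (3.1), $\sum_k\ell_k^4\le\delta^{-2}\|x_0-x^\ast\|^2$. Together with the two cases, this proves the first claim. Finally, $a_N=\min_{k\le N}\|F_k\|^4$ is non-increasing and summable, so $Na_N\to0$. □

## 5. Conclusion

Both three-term methods of Sabi'u and Shah converge globally for every continuous monotone mapping on $R^n$ that has a zero. Beyond the standard projection and line search estimates, the proof needs only inequality (3.3) at the indices where $\|F_k\|^2/\|d_k\|$ does not increase. If the mapping is also Lipschitz continuous, the same inequality shows that the smallest residual among the first $N$ iterates is $o(N^{-1/4})$. The algorithm is unchanged, and we refer to [14] for its numerical performance.

## References

[1] S. Babaie-Kafaki and R. Ghanbari, The Dai–Liao nonlinear conjugate gradient method with optimal parameter choices. *Eur. J. Oper. Res.* **234** (2014) 625–630.

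[2] W. Cheng, A PRP type method for systems of monotone equations. *Math. Comput. Model.* **50** (2009) 15–20.

[3] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[4] D. Feng, M. Sun and X. Wang, A family of conjugate gradient methods for large-scale nonlinear equations. *J. Inequal. Appl.* **2017** (2017) 236.

[5] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2** (1992) 21–42.

[6] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. Preprint arXiv:2605.15570 (2026).

[7] J. Jin, H. Wang and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. Preprint arXiv:2403.14924 (2024).

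[8] M. Kimiaei, S. Shabani and M. Breuß, Subspace methods for min-max problems. Preprint arXiv:2609.17375 (2026).

[9] H. Kobayashi, Y. Narushima and H. Yabe, Descent three-term conjugate gradient methods based on secant conditions for unconstrained optimization. *Optim. Methods Softw.* **32** (2017) 1313–1329.

[10] Q. Li and D.H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations. *IMA J. Numer. Anal.* **31** (2011) 1625–1635.

[11] Y. Narushima, H. Yabe and J.A. Ford, A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. *SIAM J. Optim.* **21** (2011) 212–230.

[12] Y. Ou and L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numer. Algorithms* **93** (2023) 1639–1660.

[13] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

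[14] J. Sabi'u and A. Shah, An efficient three-term conjugate gradient-type algorithm for monotone nonlinear equations. *RAIRO-Oper. Res.* **55** (2021) S1113–S1127.

[15] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations. In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, edited by M. Fukushima and L. Qi. Vol. 22 of *Applied Optimization*. Springer (1998) 355–369.

[16] G. Zoutendijk, Nonlinear programming, computational methods. In: *Integer and Nonlinear Programming*, edited by J. Abadie. North-Holland, Amsterdam (1970) 37–86.
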